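# Negative Duples in Semantic Embeddings of Assignments and Hamiltonian Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic embedding states a problem with positive and negative atomic sentences (duples) of a semilattice, together with a scope sentence. The number of negative duples bounds the size of the irreducible models, and in known examples it can be reduced by adding auxiliary constants and positive duples. We find limits to this exchange.

Suppose that a bijection is read from equalities between two lists of $n$ constants. If the scope sentence has constant depth and polynomial size, an assignment problem with costs 0 and 1 can require $2^{\Omega(n)}$ negative duples. If the scope is a CNF of polynomial size, costs of $3n$ bits can require $n^{n-o(n)}$. Both bounds are unconditional and allow any number of auxiliary constants and positive duples. The corresponding upper bounds are $4^n+2n$ and $n!+2n$.

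In contrast, with the interpretation and scope that Martin-Maroto and de Polavieja use for Hamiltonian paths on $N$ vertices, the optimum is $\log_2N+\Theta(\log\log N)$ whenever a path exists. It is reached, to this precision, in polynomial size. Their embedding uses $2N+1$.

## 1 Introduction

There are two ways to express a constraint in a semilattice. It can be stated outright as a negative duple $a\not\le b$. Alternatively, positive duples can be arranged so that any violation forces an auxiliary constant below some term, and one negative duple then forbids all the violations together.

Martin-Maroto and de Polavieja [1] use both methods and give a reason to prefer the second: an irreducible model of $R=R^+\cup R^-$ has at most $|R^-|+1$ atoms. The same count underlies the small models sought by Sparse Crossing [3]. For $M$ queens they reduce $|R^-|$ from order $M^3$ to $M^2+2M$. For Hamiltonian paths they arrive at $2N+1$, after passing to an interpretation in which a solution is read from equalities between constants.

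Positive duples can evaluate monotone circuits, so one might expect any constraint that is easy to check to have a small embedding. We show that this fails for interpretations by equalities. Let $v_i=w_j$ mean that item $i$ is assigned to place $j$, and ask for an assignment whose cost is within a budget.

- There are 0/1 costs and a budget for which every embedding with a scope of constant depth and polynomial size has $2^{\Omega(n)}$ negative duples (Theorem 7). This is optimal up to the constant in the exponent.
- There are $3n$-bit costs and a budget for which every embedding with a CNF scope has $n^{n-o(n)}$ negative duples and clauses in total (Theorem 8). Excluding the unwanted bijections one at a time is thus optimal up to a factor $n^{o(n)}$.

Similar bounds hold for Hamiltonian paths of bounded length when only vertices and positions are equated (Theorem 9). They depend on the interpretation, as two constructions show.

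- The final interpretation of [1] also equates edges with positions. With that interpretation and its scope, every nonempty family of Hamiltonian paths has optimum $\log_2N+\Theta(\log\log N)$ (Theorem 11).
- It is suggested in [1, Section 7] that the initial interpretation by edges alone must be changed in order to embed Hamiltonian paths. It can be kept if the scope is strengthened, and then one negative duple suffices, in polynomial size (Theorem 12).

We know of no earlier lower bound on the number of negative duples. The closest results bound the size of CNF encodings through monotone circuit complexity [4]. That method does not apply here, since we do not charge for positive duples. Our exchange of partial matchings is a form of the cut-and-paste method for read-once branching programs [5], and the use of a code in Theorem 8 follows Okol'nishnikova [6]. Costs 0 and 1 need a further idea, because a small branching program can simply keep a running total. We use the fact that a semilattice cannot remember the order of its deductions: the consequences of a set of constants persist in every larger set.

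Section 2 gives the definitions. Sections 3 to 5 build embeddings, starting with an example of how much one negative duple can do. Section 6 collects known results, and Section 7 develops tests and readings, our main tool. The main theorems are proved in Section 8.

## 2 Definitions

We follow [1]. A term is identified with the nonempty set of its constants, and $a\le b$ means $a\odot b=b$.

**Definition 2.1.** Fix interpretation constants $Q$ and a separator set $\Gamma$ of positive duples over $Q$. The *type* of a model is the set of members of $\Gamma$ that it satisfies. A *problem* is a family of types, called its solutions.

**Definition 2.2.** An *embedding* of a problem consists of a finite set of constants $C\supseteq Q$, a set $R=R^+\cup R^-$ of duples over $C$, and a Boolean combination $\Xi$ of members of $\Gamma$, called the *scope*. The types of the models of $R\wedge\Xi$ must be exactly the solutions.

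**Definition 2.3.** In the *matching interpretation*, $Q$ has two *sides* $V=\{v_1,\dots,v_n\}$ and $W=\{w_1,\dots,w_n\}$, with $n\ge2$. The set $\Gamma$ consists of all $v_i\le w_j$ and $w_j\le v_i$. For a perfect matching $\pi$ between the sides, $S_\pi$ consists of the two duples of each pair of $\pi$.

Given integer costs $c(v,w)=c(w,v)$ and an integer $B$, the *assignment problem* $(c,B)$ has as solutions the $S_\pi$ of total cost $c(\pi)\le B$.

**Definition 2.4.** Costs in $\{0,1\}$ are *balanced* if, for any two constants $x\ne x'$ on one side, the function $y\mapsto c(x,y)-c(x',y)$ on the other side takes no value more than $0.51n$ times.

When $n$ is a power of two, the inner product modulo 2 is balanced, since two distinct rows or columns agree in exactly half of their entries. For every large $n$, random costs are balanced with high probability by the Chernoff bound.

A lower bound has to restrict the scope. Otherwise the scope could state the whole problem, with $R=\emptyset$.

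**Definition 2.5.** Fix $D\ge2$. A scope is *shallow* if it is a CNF with at most $2^{n/50}$ clauses, or is computed by a circuit of depth $D$ with at most $2^{n^{1/(D+3)}}$ AND and OR gates. The gates have unbounded fan-in, and the inputs are members of $\Gamma$ and their negations.

All the scopes in the examples of [1] have polynomial size and depth at most three.

## 3 A first example

We start by embedding the set of all perfect matchings. Take the scope

$$\Xi_0=\bigwedge_i\bigvee_j(v_i\le w_j)\ \wedge\ \bigwedge_j\bigvee_i(w_j\le v_i)$$

and the set $R_0$ of $2n$ negative duples

$$v_i\not\le\bigodot_{k\ne i}v_k,\qquad w_j\not\le\bigodot_{k\ne j}w_k.$$

In a model, each side is an antichain. Thus $v_i\le w_j\le v_k$ forces $i=k$ and $v_i=w_j$, and likewise with the sides exchanged. The type is therefore some $S_\pi$. Conversely, the freest model of $S_\pi$ satisfies $R_0\wedge\Xi_0$ and has type $S_\pi$.

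We can now add *blocks* that exclude some matchings. Each block has private auxiliary constants, one of which occurs on the right of each of its positive duples. By Theorem 1, such blocks neither interact nor change the order of terms over $Q$ in the freest model.

For a permutation $\rho$, consider the block

$$v_1\le g,\qquad v_{\rho(j)}\le w_j\odot g\quad(1\le j\le n),\qquad w_1\odot\dots\odot w_n\not\le g.$$

Below $g$ we find $v_1$, then $w_{\pi(1)}$, then $v_{\rho\pi(1)}$, and so on. The block excludes $\pi$ exactly when $\rho\pi$ is an $n$-cycle.

Choose $\rho$ at random with the parity that makes the excluded permutations odd. Each odd $\pi$ is then excluded with probability $2/n$. By a union bound, the even permutations have an embedding with $O(n^2\log n)$ negative duples.

A negative duple can therefore inspect the whole matching, in an order that depends on the matching, and detect a global property. A lower bound has to allow for this.

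## 4 The Assignment Problem

For $1\le i\le n$, let $\mathcal F_i$ be a family of $i$-element subsets of $W$. Consider the block

$$v_i\le g_i,\qquad g_{i+1}\le g_i\odot Y\quad(Y\in\mathcal F_i),\qquad g_{n+1}\not\le g_1.$$

Write $Y_i(\pi)$ for the set of partners of $v_1,\dots,v_i$. The deductions below $g_1$ stop at the first $i$ with $Y_i(\pi)\notin\mathcal F_i$. So the block excludes $\pi$ exactly when $Y_i(\pi)\in\mathcal F_i$ for all $i$.

**First embedding.** For each unwanted $\pi$, add to $R_0$ the block with $\mathcal F_i=\{Y_i(\pi)\}$. Every family of perfect matchings thus has an embedding with scope $\Xi_0$ and at most $n!+2n$ negative duples.

**Second embedding.** Suppose the costs are 0 and 1. Put $W_i=\{w:c(v_i,w)=1\}$ and $W_{n+1}=\emptyset$. The *signature* of $\pi$ lists the parities of $|Y_i\cap W_i|$ and $|Y_i\cap W_{i+1}|$ for $1\le i\le n$. With $Y_0=\emptyset$, the cost of the pair containing $v_i$ is

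$$|Y_i\cap W_i|-|Y_{i-1}\cap W_i|\in\{0,1\},$$

so the signature determines $c(\pi)$. One block excludes exactly the matchings with a given signature. This gives an embedding with scope $\Xi_0$ and at most $4^n+2n$ negative duples.

Theorems 7 and 8 show that, in the worst case, neither embedding can be improved by much.

## 5 Hamiltonian Path

We need the standard simulation of a monotone circuit by Horn rules, as in [4]. Let $\psi$ be a monotone circuit of fan-in two whose inputs are constants. Let $u$ and $x$ be further constants, and create one constant for each gate. The block $\mathrm{Circ}(\psi,u)$ contains:

- $g\le g'\odot g''\odot u$ for each gate $g=g'\wedge g''$;
- $g\le g'\odot u$ and $g\le g''\odot u$ for each gate $g=g'\vee g''$;
- $x\le g\odot u$ for the output $g$.

The block is empty if $\psi$ is identically false. In any model, if $u\le z$ and $\psi$ is true on the set of inputs below $z$, then $x\le z$. Conversely, from $u$ and a set of inputs the block deduces only the true gates, and it deduces $x$ only if the output is true.

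Let $G$ be a simple graph with $N\ge3$ vertices.

**First interpretation: edges.** There is a constant $e$ for each edge and a constant $P$, and $\Gamma=\{e\le P\}$. The solutions are the edge sets of Hamiltonian paths.

The scope proposed in [1] says that each vertex lies on a selected edge. With this scope there is no embedding for $K_4$. Indeed, the product of models for the paths $1234$ and $2143$ would satisfy $R$ and the scope, while selecting only the edges $12$ and $34$. Theorem 12 shows that it is enough to add to the scope that, among any three vertices, one lies on at least two selected edges.

**Second interpretation: vertices and positions.** Take the matching interpretation, with the vertices on one side and positions $w_1,\dots,w_N$ on the other. Give lengths to the pairs of vertices and ask for an ordering of total length at most $B$. With length 0 on edges and 1 on non-edges, this asks for a Hamiltonian path with at most $B$ gaps. Theorem 9 gives exponential lower bounds for this problem.

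**Third interpretation: both.** This is the final interpretation of [1]. Its constants are the vertices $v$, the positions $w_1,\dots,w_N$, the edges $e$ and the slots $p_1,\dots,p_{N-1}$. The separator set compares vertices with positions, and edges with slots, in both directions. The scope is

$$\Xi_1=\bigwedge_v\bigvee_l(v=w_l)\ \wedge\ \bigwedge_l\bigvee_e(e=p_l).$$

Let $\mathcal H$ be a family of Hamiltonian paths of $G$, regarded as edge sets. A solution traverses a member of $\mathcal H$ in either direction. It equates the $l$-th vertex with $w_l$ and the $l$-th edge with $p_l$, and contains no other member of $\Gamma$.

Theorem 10 provides an antichain $X_1,\dots,X_N\subseteq[t]$, with $t=\log_2N+O(\log\log N)$, such that

$$X_k\subseteq X_l\cup X_{l+1}\ \Longrightarrow\ k\in\{l,l+1\}.\tag{1}$$

Our embedding has three parts.

(a) For each $j\in[t]$, put $z_j=u_j\odot\bigodot\{w_l:j\in X_l\}$. Take the negative duple $x\not\le z_j$ and the positive duples

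$$e\le v\odot u_j\ \ (v\in e),\qquad x\le w_l\odot u_j\ \ (j\notin X_l),\qquad x\le p_l\odot u_j\ \ (j\notin X_l\cup X_{l+1}).$$

(b) For each edge $e=vv'$, take $x\le e\odot v\odot v'\odot u'$. For $r=0,1$, take

$$x\not\le u'\odot\bigodot_lp_l\odot\bigodot_{l\equiv r\ (\mathrm{mod}\ 2)}w_l.$$

(c) Let $\psi$ be true on an edge set $E$ if $|E|\ge N$, or if $|E|=N-1$ and $E\notin\mathcal H$. This function is monotone. Take $\mathrm{Circ}(\psi,u'')$ and $x\not\le u''\odot\bigodot_lp_l$.

There are $t+3$ negative duples. Theorem 11 verifies the embedding and shows that this number is nearly optimal.

## 6 Prerequisites

For a set $T$ of positive duples, call $K\subseteq C$ *$T$-closed* if $b\subseteq K$ implies $a\subseteq K$ for every $a\le b$ in $T$.

**Theorem 1.** *$T$ entails $a\le b$ if and only if every $T$-closed set containing $b$ contains $a$. The freest model of $T$ satisfies exactly these positive duples.*

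*Proof.* This is standard; see [2] for freest models. In any model of $T$, the constants below an element form a $T$-closed set. Conversely, the $T$-closed sets form a model in which $\odot$ is the closure of the union and each term denotes its closure. ∎

The *sensitivity* of a Boolean function at a point is the number of coordinates whose change alters its value. Its *degree* is that of its real multilinear polynomial. A *slice function* is false on all inputs below some Hamming weight and true on all inputs above that weight.

**Theorem 2.**

*i) (Berkowitz; see [10].) A slice function with a Boolean circuit of size $s$ has a monotone circuit of size polynomial in $s$ and the number of inputs.*

*ii) (Linial, Mansour and Nisan [8], from Håstad's switching lemma.) Take an AND/OR circuit of depth $D$ with $s$ gates. Independently leave each variable free with probability $10^{-D}k^{1-D}$, and fix the others uniformly. The restricted function has degree greater than $k$ with probability at most $s2^{-k}$.*

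*iii) (Nisan and Szegedy [9].) A Boolean function of degree at most $k$ has sensitivity at most $2k^2$ at every point.*

## 7 Tests and readings

We work in the matching interpretation and fix a linear order on $Q$.

A *test* is a family of subsets of $Q$ that contains $Q$ and is closed under intersection. It *rejects* a perfect matching $\pi$ if $Q$ is its only member that is a union of pairs of $\pi$. The empty union counts as a union of pairs.

**Theorem 3.** *For every set $R$ of duples over $C\supseteq Q$ there are at most $|R^-|+2n^3$ tests such that $S_\pi$ is the type of a model of $R$ if and only if none of them rejects $\pi$.*

*Proof.* Put $T_\pi=R^+\cup S_\pi$. By Theorem 1, such a model exists exactly when $T_\pi$ entails neither a duple denied by $R^-$ nor a member of $\Gamma\setminus S_\pi$. The $T_\pi$-closed sets are the $R^+$-closed sets $K$ for which $K\cap Q$ is a union of pairs of $\pi$. Define

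$$\mathcal K(a,b)=\{K\cap Q:\ K\text{ is }R^+\text{-closed},\ b\subseteq K,\ a\not\subseteq K\}.$$

This family is closed under intersection. The set $T_\pi$ entails $a\le b$ exactly when no member of it is a union of pairs of $\pi$.

Consider $a\not\le b$ in $R^-$. If $Q\in\mathcal K(a,b)$, no $T_\pi$ entails $a\le b$, and no test is needed. Otherwise use the test $\mathcal K(a,b)\cup\{Q\}$.

Next consider $y\le z$ in $\Gamma$. For each $y'\ne y$ on the side of $y$, use

$$\mathcal K(y,z)\ \cup\ \{X\subseteq Q:z\in X,\ y'\notin X\}\ \cup\ \{Q\}.$$

All its members contain $z$, so it is closed under intersection. If $\pi$ does not pair $z$ with $y'$, then the pair containing $z$ is a member, and $\pi$ is not rejected. If $\pi$ does pair them, it is rejected exactly when $T_\pi$ entails $y\le z$. Together these $n-1$ tests reject exactly those $\pi$ for which $y\le z$ is entailed but is not in $S_\pi$. Finally, $|\Gamma|=2n^2$. ∎

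Fix a test and costs $c$. Let $\mathrm{cl}(X)$ be the least member of the test containing $X$.

A *state of size $k$* is a set $U\subseteq Q$ with $k$ constants on each side. The constants in $\mathrm{cl}(U)\setminus U$ are *pending*. A *reading from $U$* is a sequence $(q_1,a_1),\dots,(q_j,a_j)$ of disjoint pairs outside $U$, each with one constant on each side, such that

$$q_i\in\mathrm{cl}(U\cup\{q_1,a_1,\dots,q_{i-1},a_{i-1}\}).$$

We call $q_i$ a *query* and $a_i$ its *answer*. Queries may lie on either side. The *support* of the reading is the union of its pairs. Since a query is already in the closure when it is made,

$$\mathrm{cl}(U\cup\{q_1,a_1,\dots,q_i,a_i\})=\mathrm{cl}(U\cup\{a_1,\dots,a_i\}).\tag{2}$$

In particular, the closure does not depend on the order of the answers.

A matching is *readable from $U$* if its pairs can be arranged as a reading from $U$. Let $M(U)$ be the set of cheapest matchings among the perfect matchings of $Q\setminus U$ that are readable from $U$. For a state of size $k$ put

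$$f(U)=\frac{|M(U)|}{(n-k)!},$$

and let $\bar f(k)\le1$ be the maximum of $f$ over states of size $k$.

**Theorem 4.**

*i) The test rejects $\pi$ if and only if $\pi$ is readable from $\emptyset$.*

*ii) Let $\nu\in M(U)$, and let $\mu\subseteq\nu$ be readable from $U$ with support $X$. Then $\mu$ is cheapest among the matchings with support $X$ that are readable from $U$, and $\nu\setminus\mu\in M(U\cup X)$.*

*iii) If $q$ is pending at $U$, then $f(U)\le\mathbb E\,f(U\cup\{q,a\})$, where $a$ is uniform among the constants outside $U$ on the side opposite to $q$. If $U\ne Q$ and nothing is pending, then $f(U)=0$. Hence $\bar f$ is nondecreasing.*

*Proof.* (i) If $\pi$ is readable, a member of the test that is a union of pairs of $\pi$ contains each pair in turn, so it is $Q$. Conversely, read pairs of $\pi$ for as long as something is pending. This stops at a member of the test that is a union of pairs. If $\pi$ is rejected, that member is $Q$.

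(ii) Deleting the pairs of $\mu$ from a reading of $\nu$ leaves a reading from $U\cup X$. Also, a reading from $U$ with support $X$, followed by a reading from $U\cup X$, is a reading from $U$. A cheaper replacement for either part would therefore contradict $\nu\in M(U)$.

(iii) Classify the members of $M(U)$ by the partner of $q$ and apply (ii). If nothing is pending, no reading can begin. ∎

## 8 Theorems

A *configuration* is a state $U_0$ with a pending constant $q_0$. It starts the following random *walk*. At $(U_t,q_t)$, choose an answer uniformly among the constants outside $U_t$ on the side opposite to $q_t$, and add the pair to obtain $U_{t+1}$. Let $q_{t+1}$ be the least pending constant on the side of $q_t$ if there is one, and otherwise the least pending constant on the other side. If nothing is pending, the walk is *stuck*.

The walk *returns* if $q_1$ or $q_2$ exists and lies on the side of $q_0$. The configuration is *productive* if this has probability at least $0.55$.

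**Theorem 5.** *Let $c$ be balanced and $n$ sufficiently large. If a productive configuration has a state $U$ of size $k\le n/100$, then*

$$f(U)\le\Big(1-\frac1{250}\Big)\bar f(k+5).$$

*Proof.* We construct many pairs of short readings with the same support and different costs. By symmetry, assume that the pending constant is $v\in V$. Put $m=n-k\ge0.99n$.

For $b\in V\setminus(U\cup\{v\})$, let $A_b$ be the set of $a\in W\setminus U$ for which the walk returns when its first answer is $a$ and, in case $q_1\in W$, its second answer is $b$. Productivity says that the average of $|A_b|$ is at least $0.55m$.

Let $a\in A_b$. If $q_1\in V$, put $v(a)=q_1$ and leave $w(a)$ undefined. Otherwise put $w(a)=q_1$ and $v(a)=q_2$. Only in the second case can $v(a)$ depend on $b$.

*The two readings.* Consider tuples $(b,a,a',b',a'')$ with $a,a'\in A_b$, $b'\in V\setminus U$ and $a''\in W\setminus U$. Form the list

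$$L(a,a'):\qquad (v,a),\quad(w(a),*),\quad(v(a),a'),\quad(w(a'),*),\quad(v(a'),a'').$$

Delete each entry whose query is undefined or repeats an earlier query. Then replace the first remaining star, if any, by $b$ and the second, if any, by $b'$. Form $L(a',a)$ in the same way, with $a$ and $a'$ exchanged.

Call the tuple *generic* if its five members are distinct and differ from $v,w(a),v(a),w(a'),v(a')$. Only $O(n^4)$ tuples are not generic, because each possible coincidence determines one member from the others. For the coincidence $b=v(a)$, note that it can occur only when $v(a)$ does not depend on $b$, and similarly for $a'$.

For a generic tuple, both lists are readings from $U$, by (2). Indeed, $w(a')$ needs only the answer $a'$. The query $v(a')$ needs $a'$, and it also needs $b$ if $w(a')$ is defined; in that case a star precedes it, so $b$ has been used. The same holds for $w(a)$ and $v(a)$.

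The two lists have the same set of queries and the same set of answers. They therefore have the same support.

*Their costs.* Let $\Delta=c(L(a,a'))-c(L(a',a))$. There are three cases.

1. If $v(a)\ne v(a')$, then $\Delta$ is $c(v(a'),a'')-c(v(a),a'')$ plus terms independent of $a''$.
2. If $v(a)=v(a')$, and $w(a),w(a')$ are defined and distinct, then $\Delta$ is $c(w(a'),b')-c(w(a),b')$ plus terms independent of $b'$.
3. Otherwise $\Delta=\delta(a)-\delta(a')$, where $\delta(y)=c(v,y)-c(v(a),y)$. The pair containing $b$, if present, is the same in both lists.

Discard the triples $(b,a,a')$ that are in case 3 and have $\Delta=0$. Since $v(a)\ne v$ and $c$ is balanced, this discards at most $0.51n$ values of $a'$ for each $b$ and $a$. By convexity, the number of remaining triples is at least

$$\sum_b|A_b|\,(|A_b|-0.51n)\ \ge\ (m-1)(0.5445n)(0.0345n)\ \ge\ 0.018n^3.$$

Each of them extends in at least $m(m-0.51n)\ge0.47n^2$ ways to a tuple with $\Delta\ne0$. In cases 1 and 2 this again uses balance. For large $n$, at least $0.008n^5$ generic tuples therefore have $\Delta\neq0$.

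Exchanging $a$ and $a'$ changes the sign of $\Delta$, so at least $n^5/250$ generic tuples have $\Delta>0$. Call their lists $L(a,a')$ *wasteful*. By Theorem 4(ii), no member of $M(U)$ contains all the pairs of a wasteful list.

*Counting matchings.* In a list $L(a,a')$, the pairs read so far determine whether the list continues and, if so, its next query. This is because each query, and each decision to delete one, depends only on answers that precede it.

The lists of generic tuples thus form a decision tree of depth at most five. Run it on a uniformly random perfect matching of $Q\setminus U$, stopping as soon as the sequence read is not a proper prefix of a list. Every list is a leaf.

A list with $j$ pairs is reached with probability at least $n^{-j}$. It comes from at most $n^{5-j}$ tuples, since its answers specify $j$ of the five members. The tree therefore reaches a wasteful list with probability at least $1/250$.

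Conditional on any other leaf, the matching lies in $M(U)$ with probability at most $\bar f(k+5)$, by Theorem 4(ii) and (iii). ∎

**Theorem 6.** *Let $c$ be balanced and $n$ sufficiently large. For every test, the number of cheapest rejected matchings is at most*

$$\Big(1-\frac1{5000}\Big)^{\lfloor n/800\rfloor}n!.$$

*Proof.* Start the walk at any configuration whose state has size $k$, with $k+3\le n/100$. Let $\tau$ be the first time at which the walk is stuck or its configuration is productive, and put $\eta=\Pr[\tau\le3]$. We claim that $\eta>1/20$.

Let $\mathrm{Stay}_t$ be the event that $q_{t+1}$ exists and lies on the side of $q_t$. Let $\mathrm{Switch}_t$ be the event that it exists and lies on the other side.

If the walk from time $t$ does not return, then either it gets stuck within two steps or $\mathrm{Switch}_t\cap\mathrm{Stay}_{t+1}$ occurs. Hence, for $t=0,1$,

$$\Pr[\mathrm{Switch}_t\cap\mathrm{Stay}_{t+1}]\ \ge\ 0.45\Pr[\tau>t]-\Pr[t<\tau\le3]\ \ge\ 0.45-\eta.\tag{3}$$

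The events $\mathrm{Stay}_1$ and $\mathrm{Switch}_1$ are disjoint, so the case $t=0$ gives $\Pr[\mathrm{Switch}_1]\le0.55+\eta$.

Staying is one way to return. It therefore has probability less than $0.55$ at a configuration that is not productive. With the case $t=1$ of (3), this gives

$$0.45-\eta\ \le\ \Pr[\mathrm{Switch}_1\cap\mathrm{Stay}_2]\ \le\ 0.55(0.55+\eta)+\eta.$$

Thus $\eta\ge0.1475/2.55>1/20$, as claimed.

Apply Theorem 4(iii) up to time $\min(\tau,3)$. A stuck state has $f=0$, and Theorem 5 applies to a productive configuration. We obtain

$$f(U_0)\le\Big(1-\frac\eta{250}\Big)\bar f(k+8)\le\Big(1-\frac1{5000}\Big)\bar f(k+8).$$

States of size $k$ with nothing pending have $f=0$, so the same bound holds for $\bar f(k)$. Iterate it $\lfloor n/800\rfloor$ times from $k=0$, and use Theorem 4(i). ∎

**Theorem 7.** *There is an absolute constant $\varepsilon>0$ with the following property. Fix the depth $D$ in Definition 2.5 and let $n$ be sufficiently large. For all balanced costs $c$ there is a budget $B$ such that every embedding of the assignment problem $(c,B)$ with a shallow scope has*

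$$|R^-|\ge2^{\varepsilon n}.$$

*The same problem has an embedding with scope $\Xi_0$ and $|R^-|\le4^n+2n$.*

*Proof.* The upper bound is the second embedding of Section 4.

*The budget.* Put $h=\lfloor n/2\rfloor$. For $j\le h$, *flip $j$* exchanges the partners of $v_{2j-1}$ and $v_{2j}$. The flips divide the perfect matchings into cubes with $2^h$ members each.

By balance, a given flip changes the cost of a random matching with probability at least $0.49$. As it is an involution, it lowers the cost with probability at least $0.245$. It follows that a fraction at least $0.145>1/7$ of all matchings have $h/10$ or more flips that lower the cost.

These matchings have costs in $\{1,\dots,n\}$. Choose among them a set $Z$ of at least $n!/(7n)$ with the same cost, and call that cost $B+1$.

*The scope excludes few members of $Z$.* On a cube, each member of $\Gamma$ is a constant or a literal in one flip. If $\pi\in Z$ falsifies $\Xi$, then $\Xi$ has sensitivity at least $h/10$ at $\pi$, because the cheaper neighbours of $\pi$ are solutions.

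Suppose first that $\Xi$ is a CNF. We use the usual width argument for isolated points (compare [7]). A clause that is false at $\pi$ is true at each of those neighbours. It therefore depends on at least $h/10$ flips, and is false on at most a fraction $2^{-h/10}$ of the cube. Hence at most $2^{n/50-h/10}\,n!$ members of $Z$ falsify $\Xi$.

Suppose instead that $\Xi$ has depth $D$ and $s\le2^{n^{1/(D+3)}}$ gates. Put $k=\lfloor n^{1/(D+2)}\rfloor$. Choose a random point of a cube, free each coordinate with probability $10^{-D}k^{1-D}$, and fix the others as in that point. This is the restriction of Theorem 2(ii).

If the point has sensitivity at least $h/10$, the number of freed sensitive coordinates is binomial with mean $\Omega_D(k^3)$. It exceeds $2k^2$ with probability at least $1/2$, and then the restricted function has degree greater than $k$ by Theorem 2(iii). Such points thus form a fraction at most $2s2^{-k}$ of the cube.

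In both cases only $o(n!/n)$ members of $Z$ falsify $\Xi$. So at least $n!/(8n)$ of them satisfy it.

*The tests must exclude the rest.* These matchings are not solutions, so each is rejected by a test from Theorem 3. No such test rejects a matching of cost at most $B$. Every member of $Z$ that a test rejects is therefore one of its cheapest rejected matchings. By Theorem 6,

$$\big(|R^-|+2n^3\big)\Big(1-\frac1{5000}\Big)^{\lfloor n/800\rfloor}\ \ge\ \frac1{8n},$$

which proves the theorem. ∎

**Theorem 8.** *Let $1\le d\le n$, let $p$ be a prime with $n<p\le2n$, and put*

$$c(v_i,w_j)=\sum_{r=0}^{d-1}(np)^r\,\big(j\,i^r\bmod p\big).$$

*There is a budget $B$ such that every embedding of $(c,B)$ whose scope is a CNF with $s$ clauses satisfies*

$$|R^-|+s\ \ge\ \frac{(d!)^{\lfloor n/d\rfloor}}{8^n(2n^2)^d}-2n^3.$$

*For large $n$ and $d=\lfloor n/\log_2n\rfloor$, the costs have at most $3n$ bits and*

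$$|R^-|+s\ \ge\ \Big(\frac n{400\log_2n}\Big)^n=n^{n-o(n)}.$$

*Proof.* *Short matchings are determined by their costs.* Let $\mu,\mu'$ match the same set $\{v_i:i\in I\}$ into $W$, with $|I|\le d$, and suppose they have equal cost. Adding at most $n$ costs produces no carries in base $np$. Comparing digits gives

$$\sum_{i\in I}\big(\mu(i)-\mu'(i)\big)\,i^r\equiv0\pmod p\qquad(0\le r<d).$$

The Vandermonde matrix has full column rank and $p>n$, so $\mu=\mu'$.

*A test has at most $8^nn!/(d!)^{\lfloor n/d\rfloor}$ cheapest rejected matchings.* Read each such matching by always querying the least pending constant. Cut the reading into *windows* of $d$ pairs, the last possibly shorter.

By Theorem 4(ii), each window is cheapest among the readings with its initial state and its support. By the preceding paragraph, the supports of the windows therefore determine the matching.

To describe the supports, we record two things. First we record the set of answers of each window. There are at most $\binom{2n}{n}\,n!/(d!)^{\lfloor n/d\rfloor}$ possibilities. The other $n$ constants are the queries. Second, we mark each query that was not yet pending at the start of its own window. There are at most $2^n$ possible markings.

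This record determines the supports one after another. Suppose that a window starts at the known state $U$ and has answer set $A$. By (2), the closure at its end is $\mathrm{cl}(U\cup A)$.

Its marked queries are exactly the marked constants in $\mathrm{cl}(U\cup A)\setminus\mathrm{cl}(U)$. Indeed, marked queries of earlier windows lie in $U$, and those of later windows lie outside $\mathrm{cl}(U\cup A)$.

Its unmarked queries form an initial segment of $\mathrm{cl}(U)\setminus(U\cup A)$, because the least pending constant is always chosen. The length of that segment is known, since the window has $|A|$ queries. This proves the claim.

*The same bound holds for the cheapest matchings that falsify a clause.* The matchings that falsify a clause are those containing certain pairs and avoiding certain others. Divide $V$ into fixed groups of size $d$, the last possibly smaller.

Suppose that two cheapest such matchings send every group to the same subset of $W$. Replacing the part of either one on a group by the part of the other still falsifies the clause. The two parts thus have equal cost, so they are equal. There are therefore at most $n!/(d!)^{\lfloor n/d\rfloor}$ cheapest matchings.

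*Conclusion.* Every total cost is less than $(np)^d\le(2n^2)^d$. Some value $B+1$ is therefore the cost of at least $n!/(2n^2)^d$ matchings. Each of them falsifies a clause or is rejected by a test from Theorem 3. It is a cheapest matching that does so, because no solution does. Dividing by the bound above gives the first inequality.

For $d=\lfloor n/\log_2n\rfloor$ we have $n^d\le2^n$. Hence $(2n^2)^d\le8^n$ and

$$(d!)^{\lfloor n/d\rfloor}\ge(d/e)^{n-d}\ge(d/2e)^n.$$

The second inequality follows, since $128e<400$. ∎

**Theorem 9.** *Consider orderings of $N$ vertices of total length at most $B$, in the second interpretation of Section 5. Let $N$ be large and put $n=\lfloor N/3\rfloor$.*

*i) For some lengths in $\{0,1\}$ and some $B$, every embedding whose scope is shallow with respect to $n$ has $2^{\Omega(N)}$ negative duples.*

*ii) For some lengths of at most $N$ bits and some $B$, every embedding with a CNF scope has at least $N^{N/3-o(N)}$ negative duples and clauses in total.*

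*Proof.* Take $(c,B)$ from Theorem 7 or Theorem 8. Use vertices $v_1,\dots,v_n,y_1,\dots,y_n$ and $N-2n$ neutral vertices. Give the pair $v_iy_j$ length $c(v_i,w_j)$, and give all other pairs length zero.

Fix $y_j$ at position $3j-1$. Fix the neutral vertices at the positions $3j$ and the positions after $3n$. Placing $v_i$ at the free position $3j-2$ then contributes exactly $c(v_i,w_j)$.

These choices prescribe the truth value of each member of $\Gamma$ that involves a fixed vertex or position. Given an embedding, add those values to $R$ as duples and substitute them in the scope. After renaming the free positions, the result is an embedding of $(c,B)$. It has at most $2N^2$ more negative duples, and its scope is no larger or deeper. Apply Theorem 7 or Theorem 8. ∎

The budgets in Theorems 7 to 9 are found by counting. Theorem 9 makes no claim about $B=0$, the case of paths without gaps.

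The next construction is close to the Gray code designs used in group testing for consecutive positives [11, 12]. It also uses the colouring of Graham and Sloane [13]. Let $s(N)$ be the least $s$ with $\binom{s}{\lfloor s/2\rfloor}\ge N$, so that

$$s(N)=\log_2N+\tfrac12\log_2\log_2N+O(1).$$

**Theorem 10.** *There is an antichain $X_1,\dots,X_N\subseteq[t]$ satisfying (1), with $t=s(N)+\lceil16\log_2s(N)\rceil$.*

*Proof.* Put $s=s(N)$. The revolving-door order [14, §7.2.1.3] lists the $\lfloor s/2\rfloor$-subsets of $[s]$ so that consecutive sets differ by one exchange. Let $T_1,\dots,T_N$ be its first $N$ sets. Colour a set by the sum $\chi$ of its elements modulo $s$. Sets that differ by one exchange have different colours.

On $t-s$ further points, choose sets $D_0,\dots,D_{s-1}$ such that none is contained in the union of two others. Uniformly random sets work with positive probability, since $s^3(7/8)^{t-s}<1$. Put $X_l=T_l\cup D_{\chi(T_l)}$. These sets form an antichain because the $T_l$ do.

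Suppose that $X_k\subseteq X_l\cup X_{l+1}$ with $k\notin\{l,l+1\}$. The set $T_l\cup T_{l+1}$ has $\lfloor s/2\rfloor+1$ elements, so $T_k$ differs from each of $T_l$ and $T_{l+1}$ by one exchange. The three colours are then distinct, which contradicts the choice of the $D_i$. ∎

**Theorem 11.** *Let $\mathcal H$ be a nonempty family of Hamiltonian paths of a simple graph on $N\ge3$ vertices. Use the third interpretation of Section 5 and the scope $\Xi_1$.*

*i) Every embedding has at least $s(N)$ negative duples.*

*ii) The duples (a), (b) and (c) form an embedding with $\log_2N+O(\log\log N)$ negative duples. Its size can be made polynomial in $N$ and the size of a Boolean circuit recognizing $\mathcal H$.*

*Proof.* (i) Let the negative duples be $a_j\not\le b_j$ for $1\le j\le r$, and take a solution model. The map $y\mapsto\{j:y\not\le b_j\}$ is a homomorphism into the subsets of $[r]$ under union.

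Its image satisfies $R^+$. It also satisfies $R^-$, since $j$ belongs to the image of $a_j$ but not to that of $b_j$. It satisfies $\Xi_1$, which has no negations. So the image is again a solution model.

In a solution model the positions are pairwise incomparable, since a vertex lies below only one position. The images of $w_1,\dots,w_N$ thus form an antichain in $2^{[r]}$. Sperner's theorem gives $\binom r{\lfloor r/2\rfloor}\ge N$.

(ii) Take a model of the duples and of $\Xi_1$. By (a), $w_l\le z_j$ holds exactly when $j\in X_l$. The positions are therefore pairwise incomparable. So each vertex $v$ equals one position $w_{\lambda(v)}$ and is incomparable with the others.

Suppose that $p_l\le e$ and $v\in e$. For every $j\in X_{\lambda(v)}$ we have $p_l\le e\le v\odot u_j\le z_j$. As $x\not\le z_j$, this forces $j\in X_l\cup X_{l+1}$. By (1),

$$p_l\le e\ \text{ and }\ v\in e\quad\Longrightarrow\quad\lambda(v)\in\{l,l+1\}.\tag{4}$$

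The scope provides an edge $e_l$ equal to $p_l$. By (b), its two ends have positions of different parity, so by (4) these positions are $l$ and $l+1$. Thus $\lambda$ is onto, hence bijective, and $e_1,\dots,e_{N-1}$ is a Hamiltonian path. By (4) again, $e_l$ is the only edge above $p_l$.

By (c), $\psi$ is false on the set of edges below $u''\odot\bigodot_lp_l$. This set contains the path, so it equals the path and belongs to $\mathcal H$. In particular, any edge below $p_l$ is some $e_k$. Then $p_k\le e_l$, and so $k=l$. The type of the model is therefore a solution.

Conversely, let $S$ be a solution, and consider the freest model of $R^+\cup S$. Each duple of $R^+$ has one of $u_j,u',u''$ on its right-hand side. By Theorem 1, the type of the model is $S$. It remains to compute the closures of the right-hand sides of the negative duples.

- In (a), the closure consists of $u_j$, the positions $w_l$ with $j\in X_l$, their vertices, all edges at those vertices, and the slots $p_l$ with $j\in X_l\cup X_{l+1}$.
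- In (b), it consists of $u'$, the slots, the edges of the path, and the positions and vertices of one parity.
- In (c), it consists of $u''$, the slots, the edges of the path, and the gates that are true on that edge set.

None of these contains $x$, so the model satisfies $R^-$.

Parts (a) and (b) have polynomial size. The function $\psi$ in (c) is a slice function, so Theorem 2(i) bounds the rest. ∎

By the bound of [1], the irreducible models of this embedding have at most $\log_2N+O(\log\log N)$ atoms. The theorem applies to the family of all Hamiltonian paths of $G$. It also applies to the paths of length at most $B$ in a complete graph. Once edges and slots are added to the interpretation, the problems of Theorem 9 therefore have embeddings of polynomial size.

**Theorem 12.** *The following problems have embeddings of polynomial size with one negative duple and a scope that is a CNF without negations:*

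*i) Hamiltonian path, in the first interpretation of Section 5;*

*ii) any assignment problem, in the interpretation where $y_{ij}\le P$ says that $i$ is assigned to $j$.*

*Proof.* In both cases $\Gamma$ compares a set of input constants with $P$. For a monotone circuit $\psi$, let $R$ consist of $\mathrm{Circ}(\psi,u)$ and $x\not\le P\odot u$. In a model of $R$, the function $\psi$ is false on the inputs below $P\odot u$, and hence on the inputs below $P$. Conversely, if $\psi(S)$ is false, the freest model of $R^+\cup S$ has type $S$ and satisfies $R$.

(i) Let $\psi$ say that the selected edges contain a cycle or three edges at one vertex. It has a monotone circuit of polynomial size, since a cycle is a selected edge whose ends are connected by the other selected edges.

Let the scope say that every vertex lies on a selected edge, and that among any three vertices one lies on at least two. To express the second condition, take a clause for every three vertices and every choice of one incident edge at each. The clause says that, at one of the three vertices, an edge other than the chosen one is selected. There are $O(N^6)$ clauses.

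If $\psi$ is false, the selected edges form disjoint paths. The scope then says that these paths cover all vertices and have at most two ends in total. This describes exactly the Hamiltonian paths.

(ii) Let the scope say that for each $i$ some $y_{ij}$ is selected. Let $\psi$ be true if more than $n$ inputs are selected, or if exactly $n$ are selected and they do not form a perfect matching of cost at most $B$. This is a slice function, so Theorem 2(i) applies. ∎

## 9 Notation

We write $[t]$ for $\{1,\dots,t\}$. An equality between constants abbreviates two positive duples. A perfect matching is also regarded as a permutation, with $\pi(i)=j$ when it pairs $v_i$ with $w_j$. A matching satisfies a scope if its type $S_\pi$ does. The size of an embedding is the total length of its duples and its scope. For problems with costs, polynomial size refers to the length of the input written in binary.
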